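# Rotation averaging and halved residuals

Claude

*Autonomous unpublished manuscript*

***Abstract*— We compare local and global minima of the least squares geodesic cost for multiple rotation averaging in SO(n), n ≥ 3. On every connected weighted graph, and for arbitrary measurements, each local minimum becomes a global minimum when all measurements are moved halfway to their fitted values. The factor one half is optimal, and in SO(2) no positive factor works for all graphs. Hence one eigenvalue test characterizes global optimality of a critical point up to a factor of two in the residuals. We deduce a bound with optimal constant on the residuals of all local minima, in terms of effective resistances. For independent uniform measurements in SO(3), the expected number of local minima is at most $8^\beta$, where $\beta$ is the cycle rank of the graph. We also treat the chordal and quaternion distances on SO(3). In camera rig calibration, the halving result holds when the rig rotation is fixed and fails when it is free.**

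## I. INTRODUCTION

In multiple rotation averaging, an unknown rotation is attached to each vertex of a graph and a measured relative rotation to each edge. The task is to minimize the sum of squared distances between the measured and the fitted relative rotations. The cost is not convex, and numerical methods generally return local minima.

A graph with two vertices gives the problem of finding the mean of several rotations. For this problem on $\mathrm{SO}(3)$, Hartley, Trumpf and Dai [6] identified two radii. The squared angular distance is convex on a weakly convex ball of radius $\pi$, which governs local minima. Data in a convex ball, of radius less than $\pi/2$, have their unique global minimum in that ball. See also Afsari [1] and the survey [7].

For general graphs, local and global optimality have been studied separately. Wilson, Bindel and Snavely [15] and Wilson and Bindel [14] gave conditions for local convexity of the geodesic cost, and [14] points out the lack of global guarantees for this cost. For the chordal cost, Eriksson et al. [5], Rosen et al. [13] and Dellaert et al. [4] certify global optimality by semidefinite relaxation. Their guarantees are sufficient conditions, requiring small residuals or small noise.

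We show that the ratio between the two radii in [6] persists on every graph and in every dimension $n\ge3$. Let $\Lambda$ be the set of residual fields of global minima, and let $\Omega$ be the convex set defined by the first and second order conditions for a local minimum. Our main result is

$$\tfrac12\,\Omega\subset\Lambda\subset\Omega .$$

There is no assumption on the noise, and the constant does not depend on the graph, the weights or the dimension. The reason is that the Hessian of the cost is exactly a duality certificate, in the adjoint representation, for the problem with halved residuals.

Several ingredients have precedents. In gauge theory, the analogues of $\Omega$ and $\Lambda$ are the Gribov region and the fundamental modular region. Zwanziger [16] showed that the former is convex, and van Baal and van den Heuvel [2] use positivity of an operator in the fundamental representation of $\mathrm{SU}(2)$ to bound the latter from inside. Summing a Hessian over a family of test fields is a familiar device. McRae and Boumal [11] use it for synchronization relaxed to Stiefel manifolds. We know of no earlier comparison of $\Lambda$ with $\Omega$ by a universal constant.

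We close with the camera rig calibration problem considered in [6].

## II. DISTANCES AND RESIDUALS

Unless stated otherwise, $G=\mathrm{SO}(n)$ with $n\ge3$. Its Lie algebra $\mathfrak g$ has dimension $m=n(n-1)/2$ and inner product $\langle a,b\rangle=\frac12\operatorname{tr}(a^\top b)$, with norm $|\cdot|$. We write $d$ for the associated biinvariant distance. For $n=3$ this is the angular distance.

Let $r\in\mathfrak g$ have eigenvalues $\pm i\theta_1,\dots,\pm i\theta_{\lfloor n/2\rfloor}$, and also $0$ if $n$ is odd, where $\theta_1\ge\theta_2\ge\dots\ge0$. Put $\theta_2=0$ if $n=3$. With $\|\cdot\|$ the operator norm,

$$|r|^2=\sum_j\theta_j^2,\qquad \|r\|=\theta_1,\qquad \|\operatorname{ad}r\|=\theta_1+\theta_2 .$$

The formula for the Killing form gives

$$-\operatorname{tr}\big((\operatorname{ad}r)^2\big)=\kappa|r|^2,\qquad \kappa=2(n-2). \tag{1}$$

We call $r$ a *principal logarithm* of $e^r$ if $\|r\|\le\pi$. Then $d(I,e^r)=|r|$. The principal logarithm is unique if and only if $\|r\|<\pi$, and it is smooth there. A *plane generator* is a matrix $J=xy^\top-yx^\top$ with $x,y$ orthonormal. It satisfies $|J|=1$ and $e^{2\pi J}=I$.

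Fix a finite connected graph with vertex set $V$, $|V|\ge2$, edge set $\mathcal E$ and weights $w_e>0$. Parallel edges are allowed, but loops are not. The cycle rank is $\beta=|\mathcal E|-|V|+1$. Each edge has an orientation $e=(u,v)$ and a measurement $M_e\in G$. The cost of $R\in G^V$ is

$$C(R)=\sum_{e=(u,v)}w_e\,d(M_e,R_uR_v^{-1})^2 .$$

It is unchanged when all $R_v$ are multiplied on the right by the same rotation. We count minima modulo this gauge freedom.

A *residual field* of $R$ is a family $r\in\mathfrak g^{\mathcal E}$ of principal logarithms of the rotations $E_e=R_u^{-1}M_eR_v$. For any $r\in\mathfrak g^{\mathcal E}$ put

$$C_r(X)=\sum_e w_e\,d(I,X_u^{-1}e^{r_e}X_v)^2,\qquad X\in G^V .$$

If $r$ is a residual field of $R$, then $C_r(X)$ is the cost of the configuration $(R_vX_v)$. In the same way, $C_{tr}$ describes the cost for the measurements

$$M_e^t=R_u\,e^{tr_e}R_v^{-1},\qquad 0\le t\le1 .$$

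These run along a shortest geodesic from the fitted value $R_uR_v^{-1}$ to $M_e$.

## III. STABLE RESIDUAL FIELDS

For $r\in\mathfrak g$ with $\|\operatorname{ad}r\|<2\pi$, define commuting operators on $\mathfrak g$ by

$$A=\tfrac12\operatorname{ad}r,\qquad T=(-A^2)^{1/2},\qquad F=T\cot T .$$

Here $A$ is skew-symmetric and $T$ has spectrum in $[0,\pi)$. Functions such as $x\cot x$ are extended continuously to $x=0$. Since $e^A=\cos T+A\,(\sin T)/T$, we have

$$\frac{T}{\sin T}\,e^A=F+A. \tag{2}$$

For $a,b\in\mathfrak g$ define

$$\begin{aligned}q_r(a,b)&=\langle a,Fa\rangle+\langle b,Fb\rangle-2\langle a,(F+A)b\rangle\\&=\langle a-b,F(a-b)\rangle+\langle r,[a,b]\rangle .\end{aligned} \tag{3}$$

The next lemma is the classical second variation formula in the form we need.

**Lemma 1:** The number $q_r(a,b)$ is the minimum of

$$\mathcal I_r[\xi]=\int_0^1\big(|\xi'|^2+\langle r,[\xi,\xi']\rangle\big)\,dt$$

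over smooth paths $\xi$ in $\mathfrak g$ from $a$ to $b$. In particular it is concave in $r$. If $\|r\|<\pi$, then

$$d(I,e^{-sa}e^re^{sb})^2=|r|^2+2s\langle r,b-a\rangle+s^2q_r(a,b)+O(s^3). \tag{4}$$

*Proof:* With $\eta=e^{tA}\xi$ the integrand becomes $|\eta'|^2-|T\eta|^2$, and the end values become $a$ and $e^Ab$. For $0\le\omega<\pi$, Wirtinger's inequality shows that $\int_0^1(y'^2-\omega^2y^2)\,dt$ with end values $y_0,y_1$ is minimized by the solution of $y''=-\omega^2y$. The minimum is

$$\frac{\omega}{\sin\omega}\big((y_0^2+y_1^2)\cos\omega-2y_0y_1\big).$$

Diagonalizing $T$ and using (2) gives (3). Concavity follows because $\mathcal I_r[\xi]$ is affine in $r$.

For any $r\in\mathfrak g$, the curve $t\mapsto e^{tr}g(t)$ with $g=e^{s\xi}$ joins $e^{sa}$ to $e^re^{sb}$. Its speed is $|r+g'g^{-1}|$, and $g'g^{-1}=s\xi'+\frac12s^2[\xi,\xi']+O(s^3)$. Its energy is therefore

$$|r|^2+2s\langle r,b-a\rangle+s^2\mathcal I_r[\xi]+O(s^3). \tag{5}$$

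Energy bounds squared distance from above, which gives one inequality in (4). If $\|r\|<\pi$, the shortest geodesic depends smoothly on $s$. It can then be written as $e^{tr}e^{s\xi_s(t)}$, with $\xi_s$ a smooth family of paths from $a$ to $b$. Its energy is (5) with $\xi=\xi_0$, which gives the other inequality. ∎

For $\xi\in\mathfrak g^V$ put

$$H_r(\xi)=\sum_ew_e\,q_{r_e}(\xi_u,\xi_v).$$

In particular, $H_0(\xi)=\sum_ew_e|\xi_u-\xi_v|^2$ is the quadratic form of the graph Laplacian.

**Definition 1:** A field $r\in\mathfrak g^{\mathcal E}$ is *balanced* if $\sum_ew_e\langle r_e,\xi_v-\xi_u\rangle=0$ for all $\xi\in\mathfrak g^V$. It is *stable* if it is balanced, $\|\operatorname{ad}r_e\|<2\pi$ for all $e$, and $H_r$ is positive semidefinite. We write $\Omega$ for the set of stable fields. We write $\Lambda$ for the set of residual fields of global minima, as the measurements range over $G^{\mathcal E}$.

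By Lemma 1 the set $\Omega$ is convex and contains $0$. For $r\in\Omega$ and $0\le s\le1$,

$$H_{sr}\ge sH_r+(1-s)H_0\ge(1-s)H_0. \tag{6}$$

**Proposition 1:** A residual field of a local minimum is stable, and $\|r_e\|<\pi$ for all $e$. Conversely, suppose that $r$ is balanced, $\|r_e\|<\pi$ for all $e$, and $H_r(\xi)>0$ for all nonconstant $\xi$. Then every configuration with residual field $r$ is a local minimum.

*Proof:* At a local minimum, the upper bound (5) shows that every choice of principal logarithms is balanced. If $\|r_e\|=\pi$, there are two choices that differ only on $e$. Their difference is a nonzero balanced field supported on one edge, which is impossible. So $\|r_e\|<\pi$ for all $e$, and (4) gives $H_r\ge0$. For the converse, fix the rotation at one vertex and apply (4) and the second derivative test. ∎

**Lemma 2:** Consider a consistently oriented cycle with $N\ge2$ edges of unit weight. If $J$ is a plane generator and $0\le\theta<2\pi/N$, then every configuration with residual field $r_e=\theta J$ is a local minimum.

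*Proof:* The field is balanced. Given values at the vertices, concatenate the minimizing paths of Lemma 1 to a closed path $\xi$ on $[0,N]$. Subtracting its mean does not change the integral. We have $|\langle\theta J,[\xi,\xi']\rangle|\le\theta|\xi||\xi'|$, so Wirtinger's inequality for closed paths gives

$$H_r\ge\Big(1-\frac{N\theta}{2\pi}\Big)\int_0^N|\xi'|^2\,dt .$$

Now apply Proposition 1. ∎

## IV. THE MAIN RESULTS

### A. Halving the residuals

Let $\varphi(x)=\arccos^2x$. This function is convex on $[-1,1]$, because $\varphi'(\cos\omega)=-2\omega/\sin\omega$. For an operator $U$ on $\mathfrak g$ with $\|U\|\le1$ put

$$\Psi(U)=\operatorname{tr}\varphi\big(\tfrac12(U+U^\top)\big).$$

If $z$ is a principal logarithm of $Z\in G$, then $\operatorname{Ad}_Z=e^{\operatorname{ad}z}$. So (1) and the inequality $\arccos(\cos x)\le|x|$ give

$$\Psi(\operatorname{Ad}_Z)\le\kappa\,d(I,Z)^2. \tag{7}$$

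The form $q_r$ describes the cost infinitesimally at the residual $r$. The next lemma shows that the same form bounds it globally at the residual $r/2$.

**Lemma 3:** Let $\|\operatorname{ad}r\|<2\pi$. Let $P,Q:\mathbb R^p\to\mathfrak g$ be linear maps with $PP^\top=QQ^\top=I$, and with columns $a_k$ and $b_k$ respectively. Then

$$\Psi\big(\operatorname{Ad}_{e^{r/2}}QP^\top\big)\ge\kappa\,|r/2|^2+\sum_{k=1}^pq_r(a_k,b_k).$$

*Proof:* Note that $\operatorname{Ad}_{e^{r/2}}=e^A$. Let $S$ be the symmetric part of $e^AQP^\top$. Let $x_j$ be an orthonormal eigenbasis of $T$, with eigenvalues $\omega_j<\pi$. Jensen's inequality and the tangent line of $\varphi$ at $\cos\omega_j$ give

$$\langle x_j,\varphi(S)x_j\rangle\ge\varphi(\langle x_j,Sx_j\rangle)\ge\omega_j^2+\frac{2\omega_j}{\sin\omega_j}\big(\cos\omega_j-\langle x_j,Sx_j\rangle\big).$$

This is the usual proof of Klein's trace inequality. Summing over $j$ and using (2),

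$$\operatorname{tr}\varphi(S)\ge\operatorname{tr}T^2+2\operatorname{tr}F-2\operatorname{tr}\big(P^\top(F+A)Q\big).$$

By (1), $\operatorname{tr}T^2=\kappa|r/2|^2$. Also $\operatorname{tr}F=\sum_k\langle a_k,Fa_k\rangle=\sum_k\langle b_k,Fb_k\rangle$. The last two terms therefore add up to $\sum_kq_r(a_k,b_k)$, by (3). ∎

**Theorem 1 (Halving the residuals):** Let $n\ge3$, let $r$ be stable and let $0\le t\le\frac12$. Then for all $X\in G^V$,

$$C_{tr}(X)\ge C_{tr}(I)+\frac{1-2t}{\kappa}\sum_ew_e\,\|\operatorname{Ad}_{X_u}-\operatorname{Ad}_{X_v}\|_{\rm Fro}^2. \tag{8}$$

In particular, every local minimum $R$ for measurements $M_e$ is a global minimum for the measurements $M_e^t$. If $t<\frac12$, it is the only one. Moreover,

$$\tfrac12\,\Omega\subset\Lambda\subset\Omega .$$

*Proof:* Choose an orthonormal basis $y_1,\dots,y_m$ of $\mathfrak g$, and define $\xi^k\in\mathfrak g^V$ by $\xi^k_v=\operatorname{Ad}_{X_v}y_k$. The rotation $X_u^{-1}e^{tr_e}X_v$ is conjugate to $e^{tr_e}X_vX_u^{-1}$. Apply (7) to the latter. Then apply Lemma 3 to $2tr_e$, with $P=\operatorname{Ad}_{X_u}$ and $Q=\operatorname{Ad}_{X_v}$. Summing over the edges gives

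$$C_{tr}(X)\ge\sum_ew_e|tr_e|^2+\frac1\kappa\sum_{k=1}^mH_{2tr}(\xi^k).$$

The first sum equals $C_{tr}(I)$, since $\|tr_e\|<\pi$. Now (8) follows from (6). Together with Proposition 1, this proves global optimality and both inclusions.

Let $t<\frac12$ and let $X$ be a minimizer. By (8) all $\operatorname{Ad}_{X_v}$ coincide, so $X_v=\pm Y$ for a single $Y\in G$. For odd $n$ only the plus sign is possible. For even $n$, suppose the signs differ across an edge whose field $r_e$ has angles $\theta_j$. The squared distance on that edge changes from $\sum_j(t\theta_j)^2$ to $\sum_j(\pi-t\theta_j)^2$. This is a strict increase, because the mean of the $t\theta_j$ is at most $t(\theta_1+\theta_2)/2<\pi/2$. Edges with equal signs are unaffected. Hence all signs agree. ∎

For two vertices and $n=3$ we may take $\xi=0$ at one vertex, so the bracket in (3) vanishes. Every balanced field with angles less than $\pi$ is then stable. Theorem 1 says in this case that a critical point with residual angles less than $\pi/2$ is the unique global mean. These are the two radii of [6].

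**Proposition 2:** For every $n\ge3$ and $\frac12<t\le1$ there is a local minimum that is not a global minimum for the measurements $M_e^t$. In $\mathrm{SO}(2)$ this happens for every $0<t\le1$.

*Proof:* In Lemma 2 choose $\pi/(tN)<\theta<2\pi/N$, and label the edges $(k,k+1)$. The choice $X_k=e^{-2\pi kJ/N}$ lowers every residual angle in $C_{tr}$ from $t\theta$ to $|t\theta-2\pi/N|$.

In $\mathrm{SO}(2)$ the cost near this configuration is a convex quadratic function of the angles. So the field $r_e=\theta J$ gives a local minimum for every $0<\theta<\pi$ and every $N$. Use the same $X$, with $N>\pi/(t\theta)$. ∎

### B. Testing global optimality

Read in the opposite direction, Theorem 1 gives a test for the original measurements. One doubles the residuals of a critical point and examines the smallest eigenvalue of $H_{2r}$.

**Corollary 1:** Let $R$ have residual field $r$, and suppose that $2r$ is stable. Then $R$ is a global minimum. Moreover, $C(R)$ is the optimal value of the convex program

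$$\text{minimize }\ \frac1\kappa\sum_ew_e\Psi(\operatorname{Ad}_{M_e}Z_{vu})\quad\text{subject to }\ Z\succeq0,\ \ Z_{vv}=I,$$

where $Z$ has $m\times m$ blocks indexed by $V\times V$. The value is attained at $Z_{vu}=\operatorname{Ad}_{R_v}\operatorname{Ad}_{R_u}^\top$.

*Proof:* The first statement follows from Theorem 1. The program is convex because the trace of a convex function of a symmetric matrix is convex. Every feasible $Z$ can be written as $Z_{vu}=\operatorname{Ad}_{R_v}W_vW_u^\top\operatorname{Ad}_{R_u}^\top$ with $W_vW_v^\top=I$. Then

$$\Psi(\operatorname{Ad}_{M_e}Z_{vu})=\Psi(\operatorname{Ad}_{e^{r_e}}W_vW_u^\top).$$

Lemma 3 and $H_{2r}\ge0$ show that the objective is at least $C(R)$. By (7), it is at most $C(R)$ at the stated point. ∎

Since $\Lambda\subset\Omega$, every field accepted by any valid test for global optimality is accepted by this one after halving.

For small residuals the question reduces to one number. For a balanced field $r$, put $\alpha=\max_e\|\operatorname{ad}r_e\|$. For $n=3$ this is the largest residual angle. Let $\tau$ be the least number such that

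$$-\sum_ew_e\langle r_e,[\xi_u,\xi_v]\rangle\le\tau H_0(\xi)\quad\text{for all }\xi .$$

By balance, adding a constant to $\xi$ does not change the left side, so $\tau$ is finite.

**Corollary 2:** Let $R$ have a balanced residual field. If $\tau>1$, then $R$ is not a local minimum. If $\alpha<\pi/2$ and $\tau\le\frac12\alpha\cot\alpha$, then $R$ is a global minimum. For $\alpha<\pi/2$, the latter condition holds whenever $\tan\alpha\le\lambda_2/D$, where $\lambda_2$ is the second smallest eigenvalue of the weighted Laplacian and $D$ is the largest weighted degree.

*Proof:* The function $x\cot x$ decreases from $1$ on $[0,\pi)$. So (3) gives $H_r(\xi)<0$ for some $\xi$ when $\tau>1$, whenever $H_r$ is defined. Thus $r$ is not stable, and Proposition 1 applies. Likewise $H_{2r}\ge(\alpha\cot\alpha-2\tau)H_0$, and Corollary 1 applies.

Finally, $|\langle r_e,[\xi_u,\xi_v]\rangle|\le\frac12\alpha(|\xi_u|^2+|\xi_v|^2)$. Taking $\xi$ with mean zero gives $\tau\le\alpha D/(2\lambda_2)$. ∎

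The last condition is a geodesic counterpart of the bound of Eriksson et al. [5] for the chordal cost.

### C. Size of the residuals

For an edge $e=(u,v)$, let $c_e$ be the effective conductance between $u$ and $v$ after $e$ is deleted. Thus $c_e$ is the minimum of $\sum_{f=(x,y)\ne e}w_f(a_y-a_x)^2$ over $a\in\mathbb R^V$ with $a_v-a_u=1$. The *leverage*

$$h_e=\frac{w_e}{w_e+c_e}$$

is $w_e$ times the effective resistance between $u$ and $v$ in the whole graph.

**Theorem 2 (Location of minima):** Let $n\ge3$ and let the measurements be arbitrary.

1) At every global minimum, $\|r_e\|\le\pi(1-h_e)$ for all $e$. For every weighted graph and every edge, equality occurs for suitable measurements.
2) At every local minimum, $\|r_e\|\le2\pi(1-h_e)$ for all $e$. The constant $2\pi$ cannot be lowered.

*Proof:* Choose a plane generator $J$ with $\langle r_e,J\rangle=\|r_e\|$. For $z\in\mathfrak g$ and $s\in\mathbb R$, the curve $t\mapsto e^{tz}e^{tsJ}$ has constant speed $|z+sJ|$. Hence $d(I,e^ze^{sJ})\le|z+sJ|$.

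Put $X_x=e^{a_xJ}$ with $a\in\mathbb R^V$. Let $s_f=a_y-a_x$ for $f=(x,y)\ne e$, and let $s_e=a_v-a_u-2\pi$. Using $e^{2\pi J}=I$ and then balance,

$$C_r(X)\le\sum_fw_f|r_f+s_fJ|^2=C_r(I)-4\pi w_e\|r_e\|+\sum_fw_fs_f^2 .$$

The minimum of the last sum over $a$ is

$$\min_b\big(w_e(b-2\pi)^2+c_eb^2\big)=4\pi^2w_e(1-h_e).$$

At a global minimum $C_r(X)\ge C_r(I)$, which gives the bound in 1).

For equality, take $M_e=e^{\pi J}$ and $M_f=I$ for $f\ne e$. Given $R$, put $a_x=d(R_x,R_u)$. The triangle inequality gives

$$C(R)\ge w_e(\pi-a_v)^2+c_ea_v^2\ge\pi^2w_e(1-h_e).$$

This value is attained by $R_x=e^{-a_xJ}$, where now $a$ minimizes $\sum_{f\neq e}w_f(a_y-a_x)^2$ subject to $a_u=0$ and $a_v=\pi h_e$. Its residual angle on $e$ is $\pi(1-h_e)$.

Part 2) follows by applying 1) to $r/2$, which lies in $\Lambda$ by Theorem 1. On the cycle of Lemma 2 we have $1-h_e=1/N$, so the constant is optimal. ∎

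By Foster's identity $\sum_eh_e=|V|-1$, the residual angles at any local minimum in $\mathrm{SO}(3)$ add up to at most $2\pi\beta$, whatever the weights.

The exchange argument for part 1) is in the spirit of Bang's lemma [3]. For two vertices, it quantifies the fact that a mean avoids the cut loci of the data [10]. For two vertices and $n=3$, it gives the case $S^3$ of the zone theorem of Jiang and Polyanskii [9]. The argument also works for $n=2$, where it belongs to the theory of circular colourings and flows. See Jafari [8] and Naserasr [12] for closely related results. We claim no novelty for that case. Part 2) is false for $n=2$, by the example in Proposition 2.

### D. Number of local minima

For two vertices and $n=3$, the number of local minima is bounded in [6, Theorem 3]. Theorem 1 gives a bound on average for all graphs.

**Theorem 3 (Number of local minima):** Let $n\ge3$, and let the measurements be independent and Haar distributed. The expected number of local minima is at most $2^{m\beta}$. For $\mathrm{SO}(3)$ this bound is $8^\beta$.

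*Proof:* Fix $R_o=I$ at one vertex $o$, and restrict $H_r$ to fields with $\xi_o=0$. The balanced fields form a vector space $B$ of dimension $m\beta$. Consider the map between manifolds of equal dimension

$$\Phi:G^{V\setminus\{o\}}\times B\to G^{\mathcal E},\qquad\Phi(R,r)_e=R_ue^{r_e}R_v^{-1}.$$

By biinvariance, its absolute Jacobian $\mathcal J(r)$ does not depend on $R$. Let $\Omega'$ be the set of stable fields with $\|r_e\|<\pi$ for all $e$. We claim that

$$\mathcal J(r)=c\,\det H_r\,\prod_e\det\frac{\sin T_e}{T_e},\qquad r\in\Omega', \tag{9}$$

with a constant $c>0$.

At $R=I$, the derivative $\dot M$ of $\Phi$ in the direction $(\xi,\rho)$ satisfies

$$e^{-r_e/2}\dot M_e\,e^{-r_e/2}=\frac{\sin T_e}{T_e}\rho_e+e^{-A_e}\xi_u-e^{A_e}\xi_v .$$

By (2), this equals $(\sin T_e)/T_e$ applied to $\rho_e+(K\xi)_e$, where

$$(K\xi)_e=F_e(\xi_u-\xi_v)-A_e(\xi_u+\xi_v).$$

Up to a constant, the determinant of $(\xi,\rho)\mapsto\rho+K\xi$ is that of $K$ modulo $B$. By the definition of $B$, this is in turn a constant multiple of the determinant of the bilinear form $\sum_ew_e\langle(K\xi)_e,\eta_u-\eta_v\rangle$. That form differs from the symmetric bilinear form of $H_r$ by

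$$\tfrac12\sum_ew_e\big\langle r_e,[\xi_v,\eta_v]-[\xi_u,\eta_u]\big\rangle,$$

which vanishes by balance. This proves (9).

Next we show that $\mathcal J(tr)\ge\mathcal J(r)$ for $r\in\Omega'$ and $0\le t\le1$. We may assume $\det H_r>0$. By Lemma 1, the function $\ell(t)=\log\det H_{tr}$ is concave. In block form, $H_0$ and its inverse have scalar blocks. By (3), the derivative of $H_{tr}$ at $t=0$ has skew-symmetric blocks, which are traceless. Hence $\ell'(0)=0$, and $\ell$ is nonincreasing. The remaining factors in (9) are nonincreasing in $t$ because $(\sin x)/x$ decreases on $[0,\pi)$.

Normalize Haar measure to have total mass one. By Proposition 1 and the area formula, the expected number of local minima is at most $\int_{\Omega'}\mathcal J$. For $0<t<\frac12$, the uniqueness in Theorem 1 shows that $\Phi$ is injective on $G^{V\setminus\{o\}}\times t\Omega'$. Therefore

$$1\ge\int_{t\Omega'}\mathcal J=t^{m\beta}\int_{\Omega'}\mathcal J(tr)\,dr\ge t^{m\beta}\int_{\Omega'}\mathcal J .$$

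Let $t$ tend to $\frac12$. ∎

Exponential growth in $\beta$ is unavoidable. In $\mathrm{SO}(3)$, a cycle with unit weights whose measurements compose to a rotation through $\phi\in(0,\pi)$ has local minima with residual angles $\phi/N$ and $(2\pi-\phi)/N$, by Lemma 2. Joining $\beta$ such cycles at one vertex gives at least $2^\beta$ local minima almost surely.

### E. The other distance measures

Now let $n=3$. Up to constant factors, the squared angular, chordal and quaternion distances of [6] are the following functions of the angle:

$$f(\theta)=\theta^2,\qquad f(\theta)=2-2\cos\theta,\qquad f(\theta)=8-8\cos(\theta/2).$$

To preserve the first order condition, the quantity to be halved is $f'(\theta)$.

**Theorem 4 (Halving for the three distances):** Let $f$ be one of these functions. Let $R$ be a local minimum of $\sum_ew_ef\big(d(M_e,R_uR_v^{-1})\big)$ on $\mathrm{SO}(3)^V$, with residual angles $\theta_e$. Define new measurements by keeping the axis of each $E_e$ and replacing its angle by the $\tilde\theta_e\in[0,\pi/2]$ with

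$$f'(\tilde\theta_e)=\tfrac12f'(\theta_e).$$

Then $R$ is a global minimum for the new measurements. In the chordal case, the standard semidefinite relaxation of the new problem is exact.

*Proof:* Identify $\mathfrak g$ with $\mathbb R^3$. For a rotation $E$ through $\theta$ about a unit axis $\nu$, write $f(\theta)=\psi(x)$ with $x=3-\operatorname{tr}E=2-2\cos\theta$. In the three cases, $\psi'(x)$ equals $\theta/\sin\theta$, $1$ and $1/\cos(\theta/2)$. So $\psi$ is convex and $\psi'\ge1$.

In the first and third cases $f'(\pi)>0$, and the argument of Proposition 1 shows that every $\theta_e<\pi$. Thus the cost is smooth at $R$ in all three cases.

Split $\delta=b-a$ into components $\delta_\parallel$ and $\delta_\perp$, along and across $\nu$. The coefficient of $s^2$ in $3-\operatorname{tr}(e^{-sa}Ee^{sb})$ is

$$\cos\theta\,|\delta_\parallel|^2+\cos^2(\theta/2)|\delta_\perp|^2+\sin\theta\,\langle\nu,a\times b\rangle,$$

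and the coefficient of $s$ is $2\sin\theta\,\langle\nu,\delta\rangle$. By the chain rule, the coefficient of $s^2$ in the cost of the edge is

$$q(a,b)=\tfrac12f''(\theta)|\delta_\parallel|^2+\psi'(x)\cos^2(\theta/2)|\delta_\perp|^2+\tfrac12f'(\theta)\langle\nu,a\times b\rangle .$$

Let $\tilde E$ be the new residual rotation, put $\gamma=\psi'(3-\operatorname{tr}\tilde E)$, and define

$$\begin{aligned}\sigma(a,b)&=\gamma\big(\langle a,\tilde Ea\rangle+\langle b,\tilde Eb\rangle-2\langle a,\tilde Eb\rangle\big)\\&=\gamma|\delta_\parallel|^2+\gamma\cos\tilde\theta\,|\delta_\perp|^2+f'(\tilde\theta)\langle\nu,a\times b\rangle .\end{aligned}$$

We claim that $\sigma\ge q$. The last terms agree, and $\gamma\ge1\ge\frac12f''(\theta)$. The middle coefficients compare as follows.

- Angular: both equal $(\theta/2)\cot(\theta/2)$.
- Chordal: $\cos\tilde\theta=(1-\frac14\sin^2\theta)^{1/2}\ge\cos^2(\theta/2)$.
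- Quaternion: $\gamma\cos\tilde\theta\ge1-\frac12\sin^2(\theta/2)\ge\cos(\theta/2)$.

Since $R$ is a local minimum, it follows that $\sum_ew_e\sigma_e(\xi_u,\xi_v)\ge0$ for all $\xi$.

Let $X\in\mathrm{SO}(3)^V$, and let $\xi_v^k$ be the $k$th column of $X_v$. By convexity of $\psi$, passing from $R$ to $(R_vX_v)$ increases the unweighted new cost of an edge by at least

$$\gamma\big(\operatorname{tr}\tilde E-\operatorname{tr}(X_u^\top\tilde EX_v)\big)=\tfrac12\sum_k\sigma(\xi_u^k,\xi_v^k).$$

The weighted sum over the edges is nonnegative, so $R$ is a global minimum.

The last identity uses only $X_vX_v^\top=I$. It therefore holds for $3\times p$ matrices with orthonormal rows. Their Gram matrices are exactly the feasible points of the standard relaxation, namely the positive semidefinite block matrices with identity diagonal blocks. ∎

## V. CAMERA RIG CALIBRATION

### A. Problem formulation

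Two rigidly coupled cameras supply relative rotations $L_{ij}$ and $R_{ij}$ for the pairs $(i,j)$ of a connected graph. The unknowns are the orientations $L_i\in\mathrm{SO}(3)$ of the left camera and the rig rotation $S$. With the squared angular distance, the cost in [6, Eq. (4)] is

$$\sum_{(i,j)}\Big(d(L_{ij},L_jL_i^{-1})^2+d(R_{ij},SL_jL_i^{-1}S^{-1})^2\Big). \tag{10}$$

### B. The camera orientations

For fixed $S$, this is the cost of Section II on the graph with every edge doubled. The two copies carry the measurements $L_{ij}$ and $S^{-1}R_{ij}S$. Each has leverage $h_{ij}/2$, where $h_{ij}$ is the effective resistance in the original graph with unit weights. Theorems 1 and 2 give the following.

**Corollary 3:** At a local minimum of (10), the orientations $L_i$ are globally optimal, for the same $S$, once all measurements are moved halfway to their fitted values. At a global minimum, both residual angles of the pair $(i,j)$ are at most $\pi(1-h_{ij}/2)$.

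### C. The rig rotation

The restriction to fixed $S$ cannot be removed, even with a smaller factor.

**Proposition 3:** There is a local minimum of (10) that fails to be a global minimum after its residuals are scaled by any $t\in(0,1]$.

*Proof:* Write $Q_k(\theta)$ for the rotation through $\theta$ about the $k$th coordinate axis. Use the pairs $(0,1)$ and $(0,2)$, fix $L_0=I$, and let

$$L_{0k}=Q_k(\pi-\varepsilon),\qquad R_{0k}=Q_k(\pi+\varepsilon),\qquad k=1,2 .$$

Consider the point $S=I$, $L_k=Q_k(\pi)$. It is critical in $L_k$ because the two residuals of the pair $(0,k)$ are opposite. It is critical in $S$ because each residual commutes with the corresponding $L_k$.

For $\varepsilon=0$ and variations $S=e^{s\xi}$, $L_k=Q_k(\pi)e^{s\eta_k}$, the coefficient of $s^2$ in the cost is

$$\sum_{k=1}^2\Big(|\eta_k|^2+|\eta_k+Q_k(\pi)\xi-\xi|^2\Big).$$

This is positive definite, since the two half-turns have no common fixed vector other than zero. By continuity, the point is a local minimum for small $\varepsilon>0$.

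Scaling the residuals replaces $\varepsilon$ by $t\varepsilon$, so the cost at this point stays positive. But $S=Q_3(\pi)$ and $L_k=Q_k(\pi-t\varepsilon)$ have cost zero. ∎

## VI. CONCLUSIONS

For least squares rotation averaging in $\mathrm{SO}(n)$, $n\ge3$, local optimality, global optimality and exactness of a convex relaxation agree up to a factor of two in the residuals, on every graph. The factor is optimal. The comparison bounds the residuals of all local minima and, for uniform measurements, their expected number.

The result does not decide whether a field in $\Omega\setminus\frac12\Omega$ belongs to a global minimum. It also does not extend to planar rotations, or to the estimation of an unknown rig rotation.
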